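# RiskZero Revisited: Global Convergence from One Drift Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yassin & Wen (2026) show that the tabular policy update of *RiskZero* converges to the optimal risk-sensitive value at every history. Their proof follows the standard analysis of softmax policy gradient and takes eleven lemmas to determine which logits diverge and which actions dominate others. We give a proof of about a page that makes no comparison between actions. It rests on one inequality for the exponential of a negative logit. The argument allows any step size and any initialization. It treats the expected update and the sampled update together, giving almost sure convergence for the latter. Its only outside ingredient is the supermartingale convergence theorem, which the expected update does not need.

## 1. Introduction

A policy can improve forever without becoming optimal. A softmax learner updates an action only as often as it tries it, so a good action that starts out unlikely might be neglected faster than it is reinforced. A global convergence proof has to exclude this.

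For *RiskZero*, a risk-sensitive extension of *Gumbel MuZero* (Danihelka et al., 2022), this is the content of Theorem 3.1 of Yassin & Wen (2026). Their argument adapts that of Agarwal et al. (2021). It sorts the actions into three classes by limiting advantage and splits one class again by comparison with a fixed good action. It then follows the logits of each class until a contradiction appears.

We avoid the classification by changing variables. An action with logit $\theta_a$ is updated with probability proportional to $e^{\theta_a}$, and this factor cancels in the expected change of $e^{-\theta_a}$. All actions at a history therefore share one effective step size $w_t$. We show that ❶ $\sum_t w_t$ diverges at any history whose visit probabilities have infinite sum. It follows at once that ❷ the children of that history inherit the same property and that ❸ no action there keeps a positive advantage. Together with monotone improvement, this proves the theorem.

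## 2. Preliminaries

We use the setting of Yassin & Wen (2026, Secs. 2–3 and App. F).

**Histories and Risk.** The horizon and the action set $\mathcal A$ are finite, and the dynamics are deterministic. The histories thus form a finite tree with root $x_0$, in which action $a$ leads from $h$ to $ha$. Each leaf is a trajectory $\tau$ and carries the risk $\psi[Z(x_0\mid\tau)]$ of its random return. This number does not depend on the policy. It is finite because rewards are bounded and $\psi$ preserves boundedness, and we use nothing else about $\psi$. The values of a policy $\pi$ are

$$v_\psi^\pi(\tau)=\psi[Z(x_0\mid\tau)],\qquad v_\psi^\pi(h)=\sum_a\pi(a\mid h)\,v_\psi^\pi(ha). \tag{1}$$

The optimal value $v_\psi^*(h)$ is the largest value of a leaf below $h$.

**The Update.** At iteration $t$ the policy is $\pi_t(a\mid h)\propto\exp\theta^{(t)}_{h,a}$, and we write $v_t=v_\psi^{\pi_t}$. The initial logits are fixed but arbitrary. *RiskZero* adds $\xi\sigma(\mathrm{completed}Q_\psi)$ to the logits, where $\xi>0$ and $\sigma(x)=Bx$ with $B>0$. The completed value of $a$ at $h$ is $v_t(ha)$ if $a$ is visited and $v_t(h)$ otherwise.

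Subtracting $\xi Bv_t(h)$ from every logit at $h$ leaves the policy unchanged. The same policies are therefore generated by

$$\theta^{(t+1)}_{h,a}=\theta^{(t)}_{h,a}+I_t(h,a)A_t(h,a),\qquad A_t(h,a):=\xi B\,\big(v_t(ha)-v_t(h)\big), \tag{2}$$

where $I_t(h,a)$ indicates a visit to $(h,a)$. Let $\Lambda$ be $\xi B$ times the difference between the largest and smallest leaf values. By (1),

$$|A_t(h,a)|\le\Lambda,\qquad \sum_a\pi_t(a\mid h)A_t(h,a)=0. \tag{3}$$

**Sampled and Expected Updates.** Let $\mathcal F_t$ describe everything before update $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. In Yassin & Wen (2026, App. F), the visited pairs are those along a rollout of $\pi_t$. The rollout reaches $h$ with probability $d_t(h)$, where

$$d_t(x_0)=1,\qquad d_t(ha)=d_t(h)\,\pi_t(a\mid h). \tag{4}$$

Their analysis uses both this *sampled update* and the *expected update*, in which each indicator is replaced by its mean. To cover both, we assume only that $I_t(h,a)$ is $\mathcal F_{t+1}$-measurable and satisfies

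$$0\le I_t(h,a)\le1,\qquad \mathbb E_t\,I_t(h,a)=d_t(h)\,\pi_t(a\mid h). \tag{5}$$

Averages over a batch of rollouts also satisfy (5).

## 3. Global Convergence

The theorem follows from two propositions. The first is the familiar improvement property, which guarantees that the values have limits.

> **Proposition 3.1.** *On every sample path, $v_{t+1}(h)\ge v_t(h)$ for all $h$ and $t$.*

We reprove it in App. B.1. The second proposition replaces the classification of actions.

> **Proposition 3.2.** *Fix a nonterminal history $h$. Almost surely on the event $\sum_t d_t(h)=\infty$, every action $a$ satisfies*
>
> $$\text{(i)}\ \ \sum_t d_t(h)\,\pi_t(a\mid h)=\infty,\qquad\qquad \text{(ii)}\ \ \liminf_{t\to\infty}A_t(h,a)\le0.$$

The proof is in App. B.2. Part (i) carries the hypothesis from the root down the tree. Part (ii) then says that, in the limit, each history is worth at least as much as any of its children.

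> **Theorem 3.1** (Global convergence). *Suppose that rewards are bounded, $\psi$ preserves boundedness, and the softmax logits follow (2) and (5). For any $\xi,B>0$ and any initial logits, almost surely $v_t(h)\to v_\psi^*(h)$ for every history $h$.*

See App. C. The expected update involves no randomness, so its values converge in the ordinary sense. For the sampled update, bounded convergence also gives convergence in expectation.

**The Visitation Hypothesis.** The original statement assumes that every history is seen with positive probability, meaning $d_t(h)>0$. For softmax policies this is automatic from (4). What the argument needs is the stronger property $\sum_t d_t(h)=\infty$, which we prove. One might instead read the hypothesis as a uniform lower bound on the visit probabilities of an arbitrary search procedure. That version is easier, and App. D covers it.

## 4. Related Work

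***Exact policy gradient.*** Agarwal et al. (2021) prove asymptotic optimality of softmax policy gradient for small steps and an initial distribution of full support. Their proof already uses conservation of the sum of the logits, as ours does. Laroche & Tachet des Combes (2021) adapt it to arbitrary state weights and step sizes. They assume that the total update weight at each state is infinite, and they prove monotone improvement without a step size restriction. Liu et al. (2024) treat any constant step size under full support. Prop. 3.1 is this known improvement property, which appears for completed values in Danihelka et al. (2022) and Yassin & Wen (2026, Lem. D.4).

***Sampled policy gradient.*** Mei et al. (2024) prove almost sure convergence of the gradient bandit algorithm for any constant step size when there are no ties. We use their observation that an action with summable probabilities has a bounded logit. Robertson et al. (2025) show that REINFORCE samples every action infinitely often and converges in finite-horizon MDPs. Prop. 3.2(i) is the analogue of their exploration property for (2). The two updates differ, since the sampled form of (2) moves only the visited logit, like the estimator of Garg et al. (2022).

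***Lyapunov arguments.*** Short proofs are known for bandits with uniform initialization, in continuous time (Walton, 2020) and for small steps (Lattimore, 2026). Both rely on the optimal action never falling far behind, which can fail when the initialization is arbitrary or the action values change over time. The closest precedent for our inequality (7) is Lattimore (2026, Lem. 3), who bounds the drift of $e^{-\theta_a}$ by a constant to obtain lower bounds on the logits. We retain the softmax normalizer and the sign of the advantage in that drift, and we add the sum of the logits to form a potential. We are not aware of an earlier proof of global convergence by this route.

## 5. Conclusion

Global convergence of *RiskZero*'s update follows from monotone improvement and one drift inequality. The proof needs no partition of the actions, minimum advantage gap, dominance lemma or special treatment of ties. Sampling noise and exploration are handled by the same few lines.

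**Limitations and Future Work.** Like the original theorem, ours concerns tabular policies with exact values and gives no rate. The visit probabilities of a practical Gumbel search with several candidate actions need not satisfy (5) or stay bounded below. Such searches lie outside the rollout model of both the original analysis and this one.

## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98), 2021.

Danihelka, I., Guez, A., Schrittwieser, J., and Silver, D. Policy improvement by planning with Gumbel. *ICLR*, 2022.

Garg, S., Tosatto, S., Pan, Y., White, M., and Mahmood, A. R. An alternate policy gradient estimator for softmax policies. *AISTATS*, 2022.

Laroche, R. and Tachet des Combes, R. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

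Lattimore, T. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

Mei, J., Dai, B., Agarwal, A., Vaswani, S., Raj, A., Szepesvári, C., and Schuurmans, D. Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257, 1971.

Robertson, S., Chu, T., Dai, B., Schuurmans, D., Szepesvári, C., and Mei, J. REINFORCE converges to optimal policies with any learning rate. *NeurIPS*, 2025.

Walton, N. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.

Yassin, Y. and Wen, J. RiskZero: Plan more to risk less with a learned model. *ICML*, 2026.

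## Outline of Appendix

App. A recalls a standard summation lemma. App. B proves the two propositions, and App. C deduces the theorem. App. D treats variants of the hypotheses and is not needed for Thm. 3.1.

## A. Additional Background

The following is a special case of Robbins & Siegmund (1971). For deterministic sequences it is just a telescoping sum.

> **Lemma A.1.** *Let $Y_t,b_t,c_t\ge0$ be integrable and $\mathcal F_t$-measurable, with $\mathbb E_tY_{t+1}\le Y_t+b_t-c_t$. Almost surely on the event $\sum_tb_t<\infty$, we have $\sup_tY_t<\infty$ and $\sum_tc_t<\infty$.*

*Proof.* The process $M_t=Y_t+\sum_{s<t}(c_s-b_s)$ is a supermartingale. For $k\in\mathbb N$, stop it at the first $t$ with $\sum_{s\le t}b_s>k$. The stopped process is at least $-k$, and a supermartingale bounded below converges almost surely to a finite limit. If $\sum_tb_t<\infty$, then for some $k$ the process is never stopped, so $Y_t+\sum_{s<t}c_s$ is bounded. □

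Integrability is automatic in our applications, because $|\theta^{(t)}_{h,a}-\theta^{(0)}_{h,a}|\le\Lambda t$.

## B. Short Proofs

In this section we fix a nonterminal history $h$ and write $\theta^{(t)}_a$, $\pi_t(a)$, $I_t(a)$, $A_t(a)$ and $d_t$ for the quantities at $h$.

### B.1. Proof of Prop. 3.1

*Proof.* Since $I_t(a)\ge0$, we have $e^{I_t(a)A_t(a)}A_t(a)\ge A_t(a)$ for either sign of $A_t(a)$. Hence (3) gives

$$\sum_a\pi_t(a)\,e^{I_t(a)A_t(a)}A_t(a)\ge0.$$

By (2), the left side is a positive multiple of $\sum_a\pi_{t+1}(a)\,v_t(ha)-v_t(h)$. Now use induction from the leaves, whose values are constant:

$$v_{t+1}(h)=\sum_a\pi_{t+1}(a)\,v_{t+1}(ha)\ \ge\ \sum_a\pi_{t+1}(a)\,v_t(ha)\ \ge\ v_t(h).\qquad\square$$

### B.2. Proof of Prop. 3.2

*Proof.* Define

$$w_t:=\frac{d_t}{\sum_b e^{\theta^{(t)}_b}},\qquad\text{so that}\qquad \mathbb E_tI_t(a)=d_t\,\pi_t(a)=w_t\,e^{\theta^{(t)}_a}\quad\text{for every }a. \tag{6}$$

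Write $u^\pm=\max(\pm u,0)$. For $|u|\le\Lambda$, the mean value theorem gives $e^{-u}\le1+e^{\Lambda}u^--e^{-\Lambda}u^+$. Put $u=I_t(a)A_t(a)$, multiply by $e^{-\theta^{(t)}_a}$, and take $\mathbb E_t$ using (6). This yields the drift inequality

$$\mathbb E_t\,e^{-\theta^{(t+1)}_a}\ \le\ e^{-\theta^{(t)}_a}+e^{\Lambda}w_tA_t(a)^--e^{-\Lambda}w_tA_t(a)^+. \tag{7}$$

Each implication below holds almost surely.

**If $\sum_td_t=\infty$, then $\sum_tw_t=\infty$.** Consider

$$\Phi_t:=\sum_a\Big(\theta^{(t)}_a+e^{-\theta^{(t)}_a}\Big).$$

Since $x+e^{-x}\ge\max(x,0)$, the potential $\Phi_t$ is nonnegative and bounds every logit from above. The expected change of $\sum_a\theta^{(t)}_a$ is $d_t\sum_a\pi_t(a)A_t(a)=0$. Thus (7) gives

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+|\mathcal A|\,\Lambda e^{\Lambda}\,w_t.$$

If $\sum_tw_t<\infty$, then $\Phi_t$ is bounded by Lem. A.1. In that case $d_t=w_t\sum_be^{\theta^{(t)}_b}\le|\mathcal A|\,e^{\Phi_t}w_t$ is summable too, which proves the claim.

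It remains to show that a failure of (i) or (ii) makes $w_t$ summable.

**Part (i).** By (2), (3) and (6),

$$\mathbb E_t|\theta^{(t+1)}_a|\le|\theta^{(t)}_a|+\Lambda\,d_t\pi_t(a).$$

If $\sum_td_t\pi_t(a)<\infty$, then $\theta^{(t)}_a$ is bounded by Lem. A.1. Hence $w_t=e^{-\theta^{(t)}_a}d_t\pi_t(a)$ is summable.

**Part (ii).** If $\liminf_tA_t(a)>0$, then $A_t(a)^-=0$ for all but finitely many $t$. Lem. A.1 applied to (7) gives $\sum_tw_tA_t(a)^+<\infty$. Since $A_t(a)^+$ is eventually bounded away from zero, $w_t$ is summable. □

## C. Proof of Theorem 3.1

*Proof.* At the root, $\sum_td_t(x_0)=\infty$. By (4), Prop. 3.2(i) and induction on depth, almost surely $\sum_td_t(h)=\infty$ for every history $h$.

By Prop. 3.1, $v_t(h)$ increases to a limit $v_\infty(h)\le v_\psi^*(h)$. Prop. 3.2(ii) therefore gives $v_\infty(h)\ge v_\infty(ha)$ for every nonterminal $h$ and every $a$. Chaining these inequalities along the path from $h$ to a best leaf $\tau$ below it, we obtain

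$$v_\infty(h)\ \ge\ v_\infty(\tau)=v_\psi^*(h).\qquad\square$$

## D. Variants of the Hypotheses

**Other Distributions over Histories.** App. B does not use (4). The theorem thus holds for any $\mathcal F_t$-measurable weights $d_t(h)$ in (5) such that $\sum_td_t(h)=\infty$ almost surely for every nonterminal $h$. This includes restarts from a fixed distribution of full support.

**Arbitrary Search with Uniform Coverage.** Replace the equality in (5) by $\mathbb E_tI_t(h,a)\ge\varepsilon>0$ for all $t,h,a$. This includes a search that visits every action. The conclusion of Thm. 3.1 still holds.

*Proof.* Prop. 3.1 used only $I_t\ge0$, so at each $h$ the advantages have limits $A_\infty(a)$. The strong law for bounded martingale differences gives $\liminf_t\frac1t\sum_{s<t}I_s(a)\ge\varepsilon$ almost surely. By (2), it follows that $\liminf_t\theta^{(t)}_a/t>0$ when $A_\infty(a)>0$, whereas $\limsup_t\theta^{(t)}_a/t\le0$ when $A_\infty(a)\le0$. If any action had $A_\infty(a)>0$, the total probability of such actions would tend to one, contradicting the identity in (3). Hence $v_\infty(h)\ge v_\infty(ha)$, and we conclude as in App. C. □

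**Discounted Infinite Horizon.** Yassin & Wen mention this case in passing. Let the discount be $\gamma<1$, and let $\psi$ be a distortion risk measure, as in their paper. Now $v_\psi^\pi(h)$ is the expected risk of an infinite trajectory through $h$, and $v_\psi^*(h)$ is the supremum of these risks. The conclusion of Thm. 3.1 again holds.

*Proof.* By monotonicity and translation invariance of $\psi$, two trajectories that share their first $n$ steps have risks within $C\gamma^n$ of each other, for a constant $C$. Put $D=v_{t+1}-v_t$. The one-step inequality in App. B.1 gives $D(h)\ge\min_aD(ha)$. Since $|D|\le C\gamma^n$ at depth $n$, iterating gives $D\ge0$.

Prop. 3.2 is unchanged and there are countably many histories. As in App. C, almost surely $v_\infty(h)\ge v_\infty(ha)$ for all $h$ and $a$. Following any trajectory $\tau$ through $h$ down to depth $n$ gives $v_\infty(h)\ge\psi[Z(x_0\mid\tau)]-C\gamma^n$. Let $n\to\infty$ and take the supremum over $\tau$. □
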